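# Efficient Allocation of $L$ Identical Objects among $N$ Agents with Communication Near-Linear in $N+L$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the communication needed to find an exactly efficient allocation grows with the number of agents. Suppose that $N$ agents have arbitrary nondecreasing valuations for $L$ identical objects, with integer values at most $R$, and that messages are public. We construct a deterministic protocol that finds an efficient allocation with $O((N+L)\log^4(2LR))$ bits, whereas full revelation takes $NL$ numbers. For $R\ge L$ this is optimal up to the logarithmic factors. Thus additional agents can raise the two-agent lower bound of Nisan and Segal essentially only by an additive term. We also show that the saving depends on interaction and on publicity. If each agent speaks only once, then for fixed $N,L$ and growing $R$ the optimal cost is $(N-1)L\log R+O(1)$ bits for deterministic protocols, and $(1+\frac12+\dots+\frac1{N-1})L\log R+O(1)$ expected bits for error-free randomized ones. If agents speak privately with an auctioneer and $R\ge 4L$, deterministic protocols need $\Omega(NL)$ bits.

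## 1 Introduction

A seller of identical objects who faces concave valuations can clear the market with a single price. Without concavity much more must be communicated. Nisan and Segal (2002, 2006) showed that with two agents, an efficient protocol can do essentially no better than to have one of them reveal his whole valuation. Their bounds for $N$ agents come from setting all but two valuations to zero, while the corresponding protocol has $N-1$ agents reveal everything. They asked how the required communication grows with $N$, for heterogeneous objects and again for homogeneous ones (Nisan and Segal 2002, Sections 5.1 and 5.3).

The question matters most for homogeneous objects. There the burden is polynomial, and with $N=L$ the two bounds differ quadratically. One might expect the upper bound to be the right one. An agent whose value for $x$ objects is only the hundredth highest may still have to receive $x$ objects, because the ninety-nine agents above him are better used at other quantities. So no agent can discard a value merely because others have beaten it.

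Our main result is that the lower bound is nevertheless nearly right, even for *finding* the allocation with a *deterministic* protocol in which every bit is counted. With public messages and integer values at most $R$, we achieve exact efficiency with $O((N+L)\log^4(2LR))$ bits. When $R\ge L$, at least $\max\{N-1,L\}$ bits are necessary. At the cost of a further factor $O(\log N)$ the protocol also computes the Vickrey-Clarke-Groves payments, and following it becomes an ex post equilibrium. With several kinds of objects the upper bounds hold with $L$ replaced by the number $B$ of nonempty bundles.

The construction has two parts. The first is algebraic. We attach to each agent's bids a lattice in a common $B$-dimensional space over a field of Laurent series. We show that the number of bids an agent must reveal is at most the number of directions in which his lattice sticks out of the sum of the lattices already announced. The second part selects the speakers. A volume argument shows that after $B$ times a polylogarithmic number of bids have been announced, the bound on the number of bids that each remaining agent needs to keep falls by half.

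We then show which features of the protocol are needed. If each agent may speak only once, a deterministic protocol cannot improve on full revelation by $N-1$ agents, to leading order in the precision. Randomization replaces the factor $N-1$ by the harmonic number $H_{N-1}$, and this constant is also exact. If messages go privately to an auctioneer, deterministic protocols for homogeneous objects again need $\Omega(NL)$ bits once $R\ge4L$.

We know of no earlier upper bound for general homogeneous valuations that improves on order $L\min\{N,L\}$ numbers. The two-agent bound is the one used in later work on multi-unit auctions, such as Dobzinski and Nisan (2010). Segal (2007) characterizes the messages that verify a desirable allocation, whereas our concern is with finding one. In computational terms our problem is multiple-choice knapsack. The reduction of Pawlewicz (2026), also used by Vaughn (2026), leaves $O(w\min\{N,w\})$ candidate choices when individual quantities range up to $w$. For $w=L$ this is again of order $L\min\{N,L\}$.

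Several of our tools come from elsewhere. Tracking the winners for every smaller supply, and discarding bids that can no longer win, is the approach to bidder feedback of Adomavicius and Gupta (2005) and Adomavicius, Gupta, and Yang (2019). We claim no novelty for counting such bids when any number of an agent's bids may win together. The difficulty here is that his bids exclude one another. Logarithms of generating functions were applied to subset sum by Jin and Wu (2019). The last step of Lemma 1 is the classical fact that a logarithm is not algebraic, in the spirit of Ax (1971). Our analysis of a random speaking order is the backwards analysis described by Seidel (1993). Gaps between public and private channels are known for other problems (Phillips, Verbin, and Zhang 2012).

Section 2 gives the model, and Section 3 introduces bids and tables. Section 4 proves the algebraic bound. Section 5 uses it to construct the deterministic protocol. Section 6 treats one-pass and private communication. We conclude with the questions that remain.

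## 2 Setup

There are $N\ge2$ agents and $d$ kinds of objects. The supply is a vector $\ell=(\ell_1,\dots,\ell_d)$ of positive integers, and the set of bundles is
$$X=\{x\in\mathbb Z^d:0\le x\le \ell\}.$$
Write $|x|$ for the number of objects in $x$, and put $L=|\ell|$ and $B=|X|-1$. Then $L\le B$. For *homogeneous* objects, $d=1$ and $B=L$. When all objects are distinct, $B=2^L-1$.

Agent $i$ privately knows a nondecreasing valuation $u^i:X\to\{0,1,\dots,R\}$ with $u^i(0)=0$, where $R\ge1$. This is the discrete case of Nisan and Segal (2002), with values multiplied by $R$. A *state* is a profile of valuations. An *allocation* is a profile of bundles $(x^1,\dots,x^N)$ with sum $\ell$. It is *efficient* if it maximizes the surplus $\sum_i u^i(x^i)$.

Except in Section 6.2, communication is public. In a *deterministic protocol*, the bits sent so far determine who sends the next bit, and that agent chooses it from the history and his own valuation. The final history must determine an efficient allocation. The cost is the largest number of bits sent in any state.

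A *randomized protocol* is a publicly drawn lottery over such protocols, so it never errs. Its cost is the largest expected number of bits in any state. Local computation is free. Logarithms of numbers are binary, and $H_n=\sum_{s=1}^n 1/s$.

## 3 Bids and Tables

A *list* is a function $b$ from a subset of $X$ containing $0$ to the nonnegative integers, with $b(0)=0$. Its *bids* are the nonzero bundles in its domain, together with their values.

Let $P$ be a collection of lists with distinct owners in $\{0,1,\dots,N\}$, where $0$ denotes the seller. An *assignment of $y$* picks one bundle from the domain of each list so that the bundles sum to $y$. The *table* $T_P(y)$ is the largest total value of an assignment of $y$, or $-\infty$ if there is none. Adding a list $b$ to $P$ gives
$$T_{P+b}(y)=\max_{x\le y}\,[\,b(x)+T_P(y-x)\,],\qquad y\in X, \tag{1}$$
where $x$ ranges over the domain of $b$.

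**Definition 1** *A bid is* essential *in a collection if deleting it lowers some entry of the table. A sublist $b'$ of $b$ is* sufficient after *$P$ if $T_{P+b'}=T_{P+b}$.*

Thus a bid is essential when, for some $y$ with a finite entry, every optimal assignment of $y$ uses it. Two facts follow from (1).

- A sublist that is sufficient after $P$ remains sufficient after any collection containing $P$.
- If the maximizer in (1) is unique for every $y$, then the bids of $b$ that are essential in $P+b$ are exactly the nonzero maximizers, and they form a sufficient sublist.

## 4 The Basic Bound on Essential Bids

Introduce an indeterminate $\gamma_{i,x}$ for each owner $i$ and nonzero bundle $x$. Let $k$ be the field of rational functions in these indeterminates over $\mathbb Q$. Let $K=k((t))$ be the field of formal Laurent series, and $\mathcal O=k[[t]]$ the ring of power series. A bar denotes reduction from $\mathcal O$ to $k=\mathcal O/t\mathcal O$. We work in the algebra
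$$A=K[z_1,\dots,z_d]/(z_1^{\ell_1+1},\dots,z_d^{\ell_d+1}).$$
The monomials $z^x$, $x\in X$, form a basis of $A$. Those with $x\ne0$ span a $B$-dimensional ideal $I$, and $I^{L+1}=0$.

For a list $b$ with owner $i$, define
$$c_{i,x}=\gamma_{i,x}t^{-b(x)},\qquad f_i=1+\sum_x c_{i,x}z^x,\qquad v_{i,x}=\frac{c_{i,x}z^x}{f_i}\in I,$$
where $x$ ranges over the bids of $b$. The division is legitimate because $f_i-1$ is nilpotent. The following lemma says that an essential bid cannot appear with an invertible coefficient in any $\mathcal O$-linear relation among these vectors.

**Lemma 1** *Suppose that $\sum_e a_ev_e=0$, where $e$ ranges over the bids of a collection $P$ and all $a_e\in\mathcal O$. Then $a_e\in t\mathcal O$ for every bid $e$ that is essential in $P$.*

We use Hensel's lemma and the following standard facts about fields of characteristic zero (see Lang 2002). The derivations of a finitely generated extension $k/k'$ form a $k$-space whose dimension is the transcendence degree. An element is killed by all of them exactly when it is algebraic over $k'$. The transcendence degree of a family of polynomials equals the rank of its Jacobian matrix.

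**Proof.** Write $F=\prod_i f_i=\sum_yF_yz^y$. Then $F_y$ has one term $\prod_i c_{i,x^i}$ for each assignment of $y$, with the convention $c_{i,0}=1$. Different assignments give different monomials in the $\gamma$'s, so there is no cancellation. Hence the lowest power of $t$ in $F_y$ is $t^{-T_P(y)}$.

Let $m$ be the number of indeterminates $\gamma_e$. For $a\in\mathcal O^m$, define the derivation
$$D_a=\sum_e a_e\gamma_e\frac{\partial}{\partial\gamma_e}$$
of $K$, where the partial derivatives act on each coefficient of a series. Extend it to $A$ by $D_az_j=0$. Then $D_aF=F\sum_e a_ev_e$, the sum being over the bids of $P$. Put
$$\mathcal D=\{a\in\mathcal O^m:D_aF=0\}.$$
We must show that $\bar a_e=0$ for all $a\in\mathcal D$ and all essential $e$.

*Step 1: constants can be lifted.* Let $r$ be the transcendence degree of $\mathbb Q(t,(F_y)_y)$ over $\mathbb Q(t)$. By the Jacobian criterion, $\mathcal D$ is the intersection of $\mathcal O^m$ with a $K$-subspace of dimension $m-r$. It is therefore a direct summand of $\mathcal O^m$. So the reduced derivations
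$$\bar D_a=\sum_e\bar a_e\gamma_e\frac{\partial}{\partial\gamma_e},\qquad a\in\mathcal D,$$
form a $k$-space $\bar{\mathcal D}$ of dimension $m-r$.

Let $C\subset K$ be the field of elements killed by all $D_a$ with $a\in\mathcal D$. It contains $t$ and all $F_y$. Let $\bar C$ be the field of reductions of elements of $C\cap\mathcal O$. Let $k_0\subset k$ be the field of elements killed by $\bar{\mathcal D}$. Clearly $\bar C\subset k_0$. We claim that
$$\bar C=k_0,\quad\text{and $\bar{\mathcal D}$ consists of all derivations of $k$ over $k_0$.} \tag{2}$$

Choose among the $\gamma$'s a transcendence basis of $k$ over $\bar C$. Its members are also algebraically independent over $C$. Indeed, a nonzero relation over $C$ could be multiplied by a power of $t$ and reduced to a nonzero relation over $\bar C$. In particular they are independent over $\mathbb Q(t,(F_y)_y)$, so there are at most $m-r$ of them. Thus
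$$m-r\ \ge\ \operatorname{trdeg}(k/\bar C)\ \ge\ \operatorname{trdeg}(k/k_0)\ \ge\ \dim\bar{\mathcal D}=m-r.$$
This proves the second part of (2), and shows that $k_0$ is algebraic over $\bar C$.

Given an element of $k_0$, lift its minimal polynomial over $\bar C$ to a monic polynomial $p$ over $C\cap\mathcal O$. By Hensel's lemma the element lifts to a root $h\in\mathcal O$ of $p$ with $p'(h)\neq0$. For $a\in\mathcal D$ we have $0=D_a(p(h))=p'(h)D_ah$. Hence $h\in C$, which proves (2).

*Step 2: an essential bid produces a logarithm.* Let $e=(i,x)$ be used by every optimal assignment of $y$, where $T_P(y)$ is finite. By nilpotency, the formal logarithm
$$\ln f_i=\sum_{s=1}^{L}\frac{(-1)^{s-1}}{s}(f_i-1)^s$$
belongs to $A$ and satisfies $D_a\ln f_i=(D_af_i)/f_i$. Let $g\in K$ be the coefficient of $z^y$ in $F\ln f_i$, divided by $F_y$. For $a\in\mathcal D$ we have $D_a(F\ln f_i)=(D_af_i)\prod_{j\ne i}f_j$. Therefore
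$$D_ag=\frac1{F_y}\sum_{\text{assignments of }y}a_{i,x^i}\prod_jc_{j,x^j},$$
where $a_{i,0}=0$. Every term of lowest order in $F_y$ has $x^i=x$. It follows that
$$D_ag\in a_e+t\mathcal O\qquad\text{for all }a\in\mathcal D. \tag{3}$$

*Step 3: removing poles.* Suppose that the lowest term of $g$ is $g_0t^{-s}$ with $s>0$. Comparing coefficients of $t^{-s}$ in (3) gives $\bar D_ag_0=0$ for all $a\in\mathcal D$. By (2), $g_0=\bar h$ for some $h\in C\cap\mathcal O$. Replacing $g$ by $g-t^{-s}h$ preserves (3) and lowers the order of the pole. After finitely many replacements we have $g\in\mathcal O$. Writing $\gamma=\gamma_e$ and reducing (3), we obtain
$$\Delta\bar g=\frac{\Delta\gamma}{\gamma}\qquad\text{for all }\Delta\in\bar{\mathcal D}. \tag{4}$$

*Step 4: a logarithm is not algebraic.* Suppose that $\bar a_e\ne0$ for some $a\in\mathcal D$. Then some $\Delta\in\bar{\mathcal D}$ has $\Delta\gamma=1$. So $\gamma$ is transcendental over $k_0$, and $\Delta$ acts on $k_0(\gamma)$ as $d/d\gamma$.

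By (2) and (4), every derivation of $k$ over $k_0(\gamma)$ kills $\bar g$. Hence $\bar g$ satisfies a minimal equation
$$\bar g^{\,n}+p_1\bar g^{\,n-1}+\dots+p_n=0,\qquad p_j\in k_0(\gamma).$$
Apply $\Delta$ and use $\Delta\bar g=1/\gamma$. The result is an equation over $k_0(\gamma)$ of degree less than $n$, in which the coefficient of $\bar g^{\,n-1}$ is $n/\gamma+dp_1/d\gamma$. By minimality this coefficient is zero. But the derivative of a rational function cannot have a simple pole, a contradiction. ■

For a list $b$, let $M_b\subset I$ be the $\mathcal O$-module generated by the vectors $v_e$ of its bids. For a collection $P$, let $\Lambda_P=\sum_{b\in P}M_b$. Write $\mu(Q)=\dim_k Q/tQ$ for the least number of generators of a finitely generated $\mathcal O$-module $Q$.

For an integer $\theta\ge0$, define the *excess* of $b$ over $P$ at level $\theta$ by
$$\rho_\theta(b\mid P)=\mu\big((t^\theta M_b+\Lambda_P)/\Lambda_P\big).$$
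It cannot increase when lists are added to $P$, since the module is then replaced by a quotient. For example, if there is a single object, the excess is $1$ when the bid in $b$ beats the best bid in $P$ by more than $\theta$, and $0$ otherwise.

**Proposition 1** *(a) Any collection has at most $B$ essential bids. (b) At most $\rho_0(b\mid P)$ bids of $b$ are essential in $P+b$.*

**Proof.** By Lemma 1, the map
$$\sum_ea_ev_e\mapsto(\bar a_e)_{e\text{ essential}}$$
is well defined on the module of a collection. It is clearly surjective. The module is finitely generated and lies in a $B$-dimensional $K$-space, so it is free of rank at most $B$. This gives (a).

For (b), apply the map to $\Lambda_{P+b}$ and keep only the coordinates of the essential bids of $b$. The resulting surjection vanishes on $\Lambda_P$. So it factors through $(M_b+\Lambda_P)/\Lambda_P$, which has $\rho_0(b\mid P)$ generators. ■

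Part (a) does not tell an agent whether his own bids are among the essential ones. Part (b) gives him a bound that he can evaluate from his own list and the lists already announced.

## 5 A Deterministic Protocol

### 5.1 Measuring Progress

In this section every collection contains the seller's list, which bids $0$ on every bundle. The seller's polynomial $f_0$ and its inverse have coefficients in $\mathcal O$, so his module is $\bigoplus_{x\ne0}\mathcal Oz^x$. Hence $\Lambda_P$ has rank $B$. All entries of $T_P$ are finite.

If the values of $b$ are at most $V$, then
$$\rho_\theta(b\mid P)=0\qquad\text{for }\theta\ge LV. \tag{5}$$
To see this, expand $1/f_i$ as a geometric series. Each coefficient of $v_{i,x}$ is then a signed sum of products of at most $L$ of the $c$'s, so $t^{LV}M_b$ lies in the seller's module.

The next lemma limits how many lists in succession can show a markedly larger excess when the level is halved.

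**Lemma 2** *Let $P_s=P_{s-1}+b_s$ for $s=1,\dots,n$. Suppose that for some integer $\theta\ge0$ and reals $q\ge0$ and $\delta>0$, every $s$ satisfies*
$$\rho_{2\theta+1}(b_s\mid P_0)\le q\qquad\text{and}\qquad\rho_\theta(b_s\mid P_{s-1})\ge q+\delta.$$
*Then $n\le 2B/\delta$.*

**Proof.** Write $\Lambda_s=\Lambda_{P_s}$ and $\Gamma=t^{-(2\theta+1)}\Lambda_0$. The module $\Gamma/\Lambda_0$ has length $(2\theta+1)B$, and
$$\Lambda_0\subset\Lambda_1\cap\Gamma\subset\dots\subset\Lambda_n\cap\Gamma\subset\Gamma.$$
So it is enough to show that each quotient $(\Lambda_s\cap\Gamma)/(\Lambda_{s-1}\cap\Gamma)$ has length at least $(\theta+1)\delta$.

Fix $s$. Put $M=M_{b_s}$ and $Q=(M+\Lambda_{s-1})/\Lambda_{s-1}$, and let $Q'$ be the image of $M\cap\Gamma$ in $Q$. Then $Q'$ embeds in the quotient in question.

By the first hypothesis, the module
$$M/(M\cap\Gamma)\cong(t^{2\theta+1}M+\Lambda_0)/\Lambda_0$$
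has at most $q$ generators. The same is true of its quotient $Q/Q'$, and hence of $t^jQ/t^jQ'$ for every $j\ge0$.

For $0\le j\le\theta$, the module $t^\theta Q$ is a quotient of $t^jQ$. The second hypothesis therefore gives
$$\mu(t^jQ')\ \ge\ \mu(t^jQ)-q\ \ge\ \mu(t^\theta Q)-q\ \ge\ \delta.$$
The length of $Q'$ is $\sum_{j\ge0}\mu(t^jQ')$, which is thus at least $(\theta+1)\delta$. ■

We also need a way to break ties without writing long numbers. A *perturbation* of a list adds an integer from $\{0,\dots,B^2\}$ to each bid.

**Lemma 3** *For every collection $P$ and list $b$, some perturbation of $b$ makes the maximizer in (1) unique for every $y$.*

**Proof.** Treat the bids one at a time, regarding $0$ as already treated. When choosing the new value $b'(x)$, require that
$$b'(x)+T_P(y-x)\ne b'(x')+T_P(y-x')$$
for every previously treated $x'$ and every $y\ge x,x'$. There are at most $B^2$ such conditions. Each excludes at most one of the $B^2+1$ choices. ■

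### 5.2 The Protocol

Set
$$\sigma=B^4+1,\qquad V=\sigma(R+1),\qquad E=\lceil\log(LV+1)\rceil,\qquad \Phi=\lfloor\log B\rfloor+1.$$
For $j=0,\dots,E$, let $\theta_j=2^{E-j}-1$. Then $\theta_0\ge LV$, $\theta_{j-1}=2\theta_j+1$, and $\theta_E=0$.

The protocol maintains a public collection $P$, which at first contains only the seller's list. Each agent $i$ starts out *waiting*, with the private list $\sigma u^i$. There are $\Phi$ stages. In stage $s$, put $\kappa=B/2^{s-1}$ and $\delta=\kappa/(2E)$, and proceed as follows.

1. **Announcements.** For $j=1,\dots,E$, hold a round in which the waiting agents are called in order of their indices. A called agent checks whether some perturbation $b'$ of his list satisfies
$$\rho_{\theta_j}(b'\mid P)>j\delta$$
for the current $P$. If none does, he sends the bit $0$. Otherwise he sends $1$, followed by the first such $b'$ in a fixed ordering. This list joins $P$ at once, and he stops waiting for good.

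2. **Pruning.** After round $E$, each waiting agent privately replaces his list by a perturbation given by Lemma 3. He then deletes every bid that is not a maximizer in (1) for any $y$.

At the end, take an optimal assignment of $\ell$ in $P$. Agents who never announced receive nothing from it. Then add the seller's bundle to that of agent 1.

**Theorem 1** *Let $\lambda=\log(2BR)$. In every state, this deterministic protocol finds an efficient allocation with $O(N\lambda^2+B\lambda^4)$ public bits. Moreover, for every $y\in X$, an optimal assignment of $y$ in the final collection attains the largest surplus possible with supply $y$.*

**Proof.** Each list is perturbed at most once per stage, and $\Phi\le B$. So the value of any bid $(i,x)$ stays between $\sigma u^i(x)$ and $\sigma u^i(x)+B^3$. In particular it is at most $V$.

*The lists shrink.* Fix a stage. After round $j$, every perturbation $b'$ of every waiting list satisfies
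$$\rho_{\theta_j}(b'\mid P)\le j\delta. \tag{6}$$
For $j=0$, meaning the start of the stage, this is (5). For $j\ge1$ it held when the agent was called, and his excess cannot have increased since.

At $j=E$, (6) says that $\rho_0(b'\mid P)\le\kappa/2$. This applies in particular to the perturbation chosen for pruning. The bids kept are essential in $P+b'$, so by Proposition 1(b) there are at most $\kappa/2$ of them.

The initial lists have $B$ bids. Hence waiting lists have at most $\kappa$ bids at the start of each stage. After the last stage they have at most $B/2^\Phi<1$ bids, that is, none.

*The outcome is efficient.* Consider the collection of all $N+1$ current lists, announced or not. Let $S(y)$ be the largest surplus with supply $y$. Initially the entry of the table at $y$ is $\sigma S(y)$. Perturbation cannot lower it. Pruning does not change it, because the pruned list is sufficient after $P$, and hence after all the other lists.

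At the end the waiting lists have no bids, so $T_P(y)\ge\sigma S(y)$. An assignment uses at most $L$ bids, so perturbations contribute at most $LB^3<\sigma$ to its value. An optimal assignment of $y$ in $P$ therefore has true surplus greater than $S(y)-1$. Since surpluses are integers, it has surplus $S(y)$. By monotonicity, giving away the seller's bundle loses nothing.

*The cost is small.* Consider the lists announced in round $j$ of some stage. By (6) for $j-1$ and the announcement rule, they satisfy the hypotheses of Lemma 2 with $\theta=\theta_j$ and $q=(j-1)\delta$. So there are at most $2B/\delta=4BE/\kappa$ of them. Each has at most $\kappa$ bids, so at most $4BE$ bids are announced in the round.

A bid takes $O(E)$ bits, including a flag saying whether it is the last in its list. Calling the agents takes at most $N$ bits per round. There are $E\Phi$ rounds, so the total is $O(NE\Phi+BE^3\Phi)$. Both $E$ and $\Phi$ are $O(\lambda)$. ■

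### 5.3 Homogeneous Objects

Nisan and Segal (2002, Corollary 3) show that with homogeneous valuations taking values in $\{0,\dots,R\}$, an efficient protocol needs at least $\log\binom{R+L}{R}$ bits. This holds even when only two valuations are nonzero. The bound is at least $\min\{R,L\}$.

At least $N-1$ bits are also needed. Otherwise two agents are silent in the state where all valuations are zero, and one of them does not receive the whole supply. Give him the value $1$ for the whole supply and $0$ for anything less. The history does not change, and the outcome is now inefficient. Together with Theorem 1, this gives

**Corollary 1** *With homogeneous objects and $R\ge L$, the least cost of a deterministic protocol is at least $\max\{N-1,L\}$ and at most $O((N+L)\log^4(2LR))$.*

For coarser values we obtain matching bounds when precision is measured against the total surplus.

**Corollary 2** *Suppose that objects are homogeneous and that the largest surplus is known to be at most an integer $S\ge2$. Then the least cost of a deterministic protocol is $\Omega(N+\min\{L,S\})$ and $O((N+\min\{L,S\})\log^4(2LS))$.*

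**Proof.** The lower bounds above apply with $R=\lfloor S/2\rfloor$. If $L\le S$, the upper bound is Theorem 1 with $R=S$.

If $L>S$, exchange the roles of quantities and values. For $0\le x\le S$, let $n^i(x)$ be the least number of objects worth at least $x$ to agent $i$, or $L+1$ if there is no such number. The function $(L+1)x-n^i(x)$ is a valuation for $S$ identical objects, with values at most $(L+1)S$.

Applied to these valuations, Theorem 1 finds, for every $y\le S$, the minimum of $\sum_in^i(x^i)$ subject to $\sum_ix^i=y$, together with a minimizer. The minimum is at most $L$ exactly when the original problem admits surplus at least $y$. Take the largest such $y$. Each agent announces $n^i(x^i)$ and receives that many objects, and any remaining objects go to agent 1. ■

### 5.4 Incentives

Suppose that utilities are quasilinear in money. The Vickrey-Clarke-Groves payments require, for each agent $j$, the largest surplus $S_{-j}$ attainable without him. Running the protocol $N$ more times would undo the saving, but a logarithmic number of runs is enough.

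**Corollary 3** *With $O((N\lambda^2+B\lambda^4)\log(2N))$ public bits, a deterministic protocol finds an efficient allocation and the Vickrey-Clarke-Groves payments. Following the protocol is an ex post Nash equilibrium.*

**Proof.** Write the agents' indices in binary. For each position and each digit, run the protocol on the group of agents having that digit in that position. The proof of Theorem 1 applies to groups of any size. In every run, dividing an announced bid by $\sigma$ and rounding down recovers the true value.

The groups that omit $j$ cover all the other agents. Start from an optimal allocation without $j$, and take these groups in turn. Replace the group's part of the allocation by an optimal assignment of the same total bundle from that group's run, discarding the seller's share. By Theorem 1 the surplus does not fall. At the end every agent other than $j$ holds either nothing or a bundle that he announced in a run without $j$. So $S_{-j}$ can be computed from those runs, which $j$ cannot influence.

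Run the protocol once more on all agents to choose the allocation. Charge $j$ the amount $S_{-j}$ minus the values of the others' winning bids. If the others follow the protocol, his payoff is at most the realized surplus minus $S_{-j}$. By following it himself he obtains the largest surplus minus $S_{-j}$. ■

## 6 Restricted Communication

### 6.1 One-Pass Protocols

In a *one-pass* protocol each agent has a single turn, in which he sends a possibly empty message. The choice of the next speaker may depend on the history. Since the history determines when a turn ends, the messages available in a turn form a prefix-free set.

**Theorem 2** *Let $R\ge10NL$, and put*
$$q=\lfloor R/(10NL)\rfloor,\qquad\beta=1+\lceil\log(B+1)\rceil+\lceil\log(R+1)\rceil.$$
*Let $h=N-1$ for deterministic protocols and $h=H_{N-1}$ for error-free randomized protocols. The least cost of a one-pass protocol lies between*
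$$hB\log q\qquad\text{and}\qquad(hB+1)\beta+N.$$
*In particular, for fixed $N$ and $\ell$ it equals $hB\log R+O(1)$ as $R\to\infty$.*

**Proof.** *Upper bound.* Number the bundles by a bijection $\nu:X\to\{0,\dots,B\}$ with $\nu(0)=0$. Give agent $i$ the list
$$b^i(x)=(B+1)^Nu^i(x)+(B+1)^{i-1}\nu(x).$$
The seller has no list. Distinct assignments have distinct values, and the optimal assignment of $\ell$ is efficient.

Each of the first $N-1$ speakers announces those of his bids that are essential in the collection formed by his list and his predecessors' lists. These bids form a sufficient sublist. So, by induction, the announcements determine the table of the predecessors' full lists, which is all that the next speaker needs. A bid is sent as the pair $(x,u^i(x))$ preceded by a flag, and one more bit ends the turn. The last speaker announces his own bundle in the optimal assignment of $\ell$. The other bundles can then be read from the announced bids.

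No agent announces more than $B$ bids, which gives the deterministic bound. Now draw the order uniformly at random, and condition on the set of the first $s$ speakers. By Proposition 1(a), their collection has at most $B$ essential bids. These bids do not depend on the order within the set, and each member is equally likely to be its last speaker. So the $s$th speaker announces at most $B/s$ bids in expectation. Summing over $s\le N-1$ gives the randomized bound.

*Lower bound.* A *pattern* is a function $\pi:X\to\{0,2,\dots,2q-2\}$ with $\pi(0)=0$. There are $q^B$ patterns. For a *rank* $r\in\{1,\dots,N\}$, let
$$u_{r,\pi}(x)=8qr|x|+\pi(x).$$
This function is nondecreasing and at most $R$.

Fix a deterministic one-pass protocol. Suppose that agent $i$ is about to speak, that all earlier speakers have valuations of rank less than $r$, and that another agent $j$ has not yet spoken. We claim that the $q^B$ valuations of rank $r$ lead $i$ to send distinct messages.

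Take two patterns with $\pi(x)<\pi'(x)$ for some $x\ne0$. Define $\eta:X\to[-2q,0]$ by
$$\eta(\ell)=0,\qquad\eta(\ell-x)=-\pi(x)-1,\qquad\eta=-2q\ \text{ elsewhere}.$$
Give $j$ the valuation $w\mapsto 8qr|w|+\eta(w)-\eta(0)$, which is also nondecreasing and at most $R$. Give the other agents who have not spoken the zero valuation.

Moving a nonempty bundle to $i$ from any agent other than $i$ or $j$ raises the surplus by at least $8q-4q>0$. So $i$ and $j$ share the supply, and $i$'s bundle maximizes the sum of his pattern at $x^i$ and $\eta(\ell-x^i)$. The unique maximizer is $0$ under $\pi$, and $x$ under $\pi'$. Since $i$ never speaks again, his two messages must differ. This proves the claim. By prefix-freeness, the average length of the $q^B$ messages is at least $B\log q$.

For the deterministic bound, give the $s$th speaker rank $s$ and a pattern with a longest message. Each of the first $N-1$ turns then costs at least $B\log q$ bits.

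For the randomized bound, assign the ranks by a uniformly random permutation, and draw the patterns uniformly and independently. The identity of the next speaker depends only on the valuations of earlier speakers. So the ranks, read in speaking order, form a uniformly random permutation. Also, each speaker's pattern is uniform given his rank and the earlier valuations.

The $s$th speaker outranks all his predecessors with probability $1/s$. By the claim, every deterministic one-pass protocol therefore sends at least $H_{N-1}B\log q$ bits on average. The same is true of every lottery over such protocols, and so its expected cost is at least this large in some state. ■

### 6.2 Private Channels

Suppose now that each agent has a private channel to an auctioneer, who knows no valuations and must output an efficient allocation. An agent's bits depend only on his valuation and the history of his own channel. That history also determines which side sends the next bit on the channel. Interaction is unrestricted, and we count the bits on all channels.

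**Proposition 2** *With homogeneous objects, $N\ge4$ and $R\ge4L$, every deterministic protocol with private channels sends, in some state, at least*
$$\frac N4\left[\left(\frac L6-1\right)\log\left\lfloor\frac R{2L}\right\rfloor-3\right]$$
*bits.*

**Proof.** Let $q=\lfloor R/(2L)\rfloor$, and let $W$ be the set of integers strictly between $L/3$ and $L/2$. Extend each function $\pi:W\to\{0,\dots,q-1\}$ by setting $\pi(L-x)=-\pi(x)$ for $x\in W$, and $\pi=0$ elsewhere. Define the valuation
$$u_\pi(x)=\begin{cases}2qx+\pi(x)&\text{if }x>L/3,\\ 0&\text{otherwise.}\end{cases}$$
There are $2^m$ such valuations, where $m=|W|\log q\ge(L/6-1)\log q$.

Consider the state in which every agent has valuation $u_\pi$, and call it state $\pi$. At most two agents can hold more than $L/3$ objects. If such agents hold the whole supply, the surplus is $2qL$. Otherwise it is at most $2q(L-1)+2(q-1)<2qL$. So the largest surplus is $2qL$, and an efficient allocation gives nothing to at least $N-2$ agents.

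Suppose that agent $i$ receives nothing in state $\pi$, and that his channel has the same history in a state $\pi'\ne\pi$. Starting from state $\pi$, change only his valuation to $u_{\pi'}$. The execution is unchanged, so the outcome still has surplus $2qL$. But take $x\in W$ with $\pi'(x)\ne\pi(x)$, and divide the supply into $x$ and $L-x$ between $i$ and another agent. The two ways of doing so give surpluses $2qL\pm(\pi'(x)-\pi(x))$, one of which exceeds $2qL$. This is a contradiction.

Hence the history of channel $i$ is different in all states $\pi$ in which $i$ receives nothing. Fewer than $2^m/4$ binary strings have length at most $m-3$. So the number of pairs $(i,\pi)$ with a longer history is at least
$$(N-2)2^m-N2^m/4\ \ge\ N2^m/4.$$
In some state, at least $N/4$ channels therefore carry more than $m-3$ bits each. ■

## 7 Conclusion

For homogeneous objects with $R\ge L$, the effect of the number of agents depends on how they communicate. With public, interactive messages it is additive, up to logarithmic factors. With a single pass in random order it multiplies the burden by a harmonic number, in the limit of high precision. With a deterministic single pass at high precision, or with deterministic private conversations and $R\ge4L$, it multiplies the burden by a factor of order $N$.

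Three questions remain. First, we have not determined the logarithmic factors in Theorem 1. They are mild when there are few kinds of objects, but they are polynomial in $L$ when all objects are distinct. Second, when $R$ is much smaller than $L$ and only individual values are bounded, Corollary 2 applies with $S=NR$ and can leave a gap of up to a factor $N$. Third, the deterministic protocol asks agents to search over perturbations and to compute with symbolic matrices, and we make no claim that this takes polynomial time. The randomized protocol of Theorem 2 needs only the recursion (1). It would be useful to have a deterministic protocol that is as simple to run.
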